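# Exact Relaxation Conditions for a Halpern and Nonconvex Combination Algorithm for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type algorithm, containing the nonconvex combination algorithm of Li, for the split common fixed point problem of quasi-$\phi$-nonexpansive mappings $S,T$ with $I-S$ and $I-T$ demiclosed at zero. The domain space is uniformly convex and uniformly smooth, and the range space is uniformly convex and smooth. We assume that the anchor weights $\theta_n$ tend to zero and are not summable, and that the weight of $S$ stays away from zero. The relaxation weights $\lambda_n$ are usually bounded away from zero as well. We prove strong convergence when $\theta_n/(\lambda_n+\lambda_{n+1})$ merely tends to zero in a density sense. This condition is also necessary for convergence on all problems, in every infinite-dimensional domain space of the above class and for every nonzero anchor (every anchor in Hilbert space). In Hilbert space we further determine the exact condition for each solution set separately.

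## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to E_2$ be a bounded linear operator, and let $S:E_1\to E_1$ and $T:E_2\to E_2$ be mappings. The split common fixed point problem is to

$$\text{find } x\in\Omega:=\{x\in \operatorname{Fix}(S): Ax\in\operatorname{Fix}(T)\}. \tag{1}$$

It was introduced by Censor and Segal [1] and contains the split feasibility problem [2, 3]. Kraikaew and Saejung [4] solved it by a Halpern method in Hilbert spaces. In Banach spaces, Ma et al. [5] treated a special case by hybrid projections.

Building on an iteration of Hussain et al. [6], Li [7] avoided hybrid projections. With $z_n$ obtained from $x_n$ by a self-adaptive step for $T$, the algorithm is

$$\begin{cases}y_n=J^{-1}(\beta_nJz_n+(1-\beta_n)JSz_n),\\ x_{n+1}=J^{-1}(\alpha_n(1-\tau_n)Jx_n+(1-\alpha_n)Jy_n).\end{cases}\tag{2}$$

In [7, Theorem 1], $E_1$ is 2-uniformly convex and 2-uniformly smooth, $S$ and $T$ are closed and quasi-$\phi$-nonexpansive, and $I-S$ and $I-T$ are demiclosed at zero. The theorem gives strong convergence to the minimum-norm solution if

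$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \inf\tau_n>0,\qquad \liminf\beta_n(1-\beta_n)>0. \tag{3}$$

The first two conditions go back to Halpern [8]. Without relaxation they are not sufficient, even for nonexpansive mappings [9]. For such mappings one may add a regularity condition on $\{\alpha_n\}$ [10], or average with the identity, in which case Halpern's conditions are necessary and sufficient [11]. The first remedy compares the images of consecutive iterates and is unavailable for quasi-$\phi$-nonexpansive mappings. For that class, Nilsrakoo and Saejung [12] use the last condition in (3), and Aoyama et al. [13] use strongly relatively nonexpansive sequences. These arguments require every step to dissipate energy. To our knowledge, the exact amount of relaxation needed has not been determined, even for one mapping in Hilbert space.

In this paper we determine it, assuming that the weight of $S$ stays away from zero, as it does under (3).

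- Theorem 1 proves convergence under a density condition on *pairs of consecutive* relaxation weights, for uniformly convex and uniformly smooth $E_1$ and uniformly convex and smooth $E_2$. Less relaxation suffices if the affine hull of $\Omega$ has finite codimension, and none is needed if it equals $E_1$.
- Theorem 2 shows that the density condition is necessary for convergence on all problems in every such infinite-dimensional $E_1$, if the anchor is nonzero or $E_1$ is a Hilbert space. For anchor weights of order $1/n$, averaging at every second step is enough, and averaging at every third step is not.
- Theorem 3 gives the necessary and sufficient condition for each closed convex solution set in a Hilbert space.

The size of the solution set is known to matter for Fejér monotone sequences. A dense affine hull gives weak convergence [14, Corollary 2.6]. An interior point gives strong convergence by Raik's theorem, which is extended to relative interiors in [15, Corollary 4.7]; compare [7, Theorem 2]. As in those results, we compare the Fejér inequalities at different solutions. Here the anchor weights are not summable, and no interior or relative interior point is assumed.

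## 2. Preliminaries

Let $E$ be a smooth Banach space with normalized duality mapping $J$. Put
$$V(x,\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2,\qquad \phi(x,y)=V(x,Jy).$$
Then $V(x,\cdot)$ is convex, $(\|x\|-\|y\|)^2\le\phi(x,y)\le2\langle x-y,Jx-Jy\rangle$, and

$$\phi(p,z)=\phi(p,x)+\phi(x,z)+2\langle p-x,Jx-Jz\rangle. \tag{4}$$

If $E$ is uniformly convex and uniformly smooth, then $J$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets.

A mapping $S$ is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\phi(p,Sx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(S)$ and $x\in E$. If $E$ is strictly convex, then $\operatorname{Fix}(S)=\bigcap_x\{p:\phi(p,Sx)\le\phi(p,x)\}$ is closed and convex. The mapping $I-S$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Sv_j\to0$ imply $Sv=v$.

**Lemma 1** (see [16]). *In a uniformly convex and smooth space, bounded sequences with $\phi(x_n,y_n)\to0$ satisfy $x_n-y_n\to0$.*

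**Lemma 2** (see [17]). *Let $E$ be smooth, strictly convex, and reflexive, and let $C\subset E$ be nonempty, closed, and convex. The metric projection $P_C$ and the generalized projection $\Pi_Cx=\operatorname{argmin}_{y\in C}\phi(y,x)$ satisfy, for $y\in C$,*
$$\langle P_Cx-y,J(x-P_Cx)\rangle\ge0,\quad \langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\quad \phi(y,\Pi_Cx)\le\phi(y,x).$$
*Moreover, $V(x,\xi)\le V(x,\xi+\zeta)-2\langle J^{-1}\xi-x,\zeta\rangle$ for $\xi,\zeta\in E^*$.*

**Lemma 3** (see [18]). *If $E$ is uniformly convex and $R>0$, there is a continuous strictly increasing $g$ with $g(0)=0$ such that*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|)$$
*for $t\in[0,1]$ and $\|x\|,\|y\|\le R$.*

The next lemma is Kadec's argument for unconditionally convergent series [19].

**Lemma 4.** *With $E,R,g$ as in Lemma 3, suppose that $\|\sum_{i\le l}\pm\zeta_i\|\le R$ for all $l\le m$ and all signs. Then $\sum_{i\le m}g(2\|\zeta_i\|)\le4R^2$.*

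*Proof.* If $s$ is a signed sum of $\zeta_1,\dots,\zeta_{i-1}$, Lemma 3 gives $\max_\pm\|s\pm\zeta_i\|^2\ge\|s\|^2+g(2\|\zeta_i\|)/4$. Choose the signs successively. □

Affine hulls and codimensions are always algebraic; no closure is taken. For a closed convex set $C$ in a reflexive space $E$ and $p_0\in C$, put
$$C_1=\{p\in C:\|p-p_0\|\le1\},\qquad D=C_1-C_1,\qquad Y=\operatorname{span}(C-C).$$
The set $D$ is convex, symmetric, and weakly compact. Also, $Y=\bigcup_m mD$ and $\operatorname{aff}C=p_0+Y$.

**Lemma 5.** *If $Y$ has finite codimension, then $Y$ is closed and $D$ contains a ball of $Y$ centered at zero.*

*Proof.* Let $F$ be an algebraic complement of $Y$, with closed unit ball $B_F$. The set $D+B_F$ is closed, convex, symmetric, and absorbing. By Baire's theorem it contains a closed ball $B$ centered at zero. Since $Y\cap F=\{0\}$, we have $B\cap Y=B\cap D$, and this set is closed. □

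**Lemma 6.** *Let $C$ be a closed convex subset of a Hilbert space $H$ such that $0\in C$ and $\operatorname{aff}C$ has infinite codimension. Given a unit vector $e_0$ and numbers $\epsilon_k\in(0,1)$, there are an orthonormal sequence $e_0,e_1,\dots$ and vectors $f_k^\pm$ such that*
$$\|f_k^\pm\mp e_k\|\le\epsilon_k,\qquad \langle f_k^\pm,p\rangle\ge-\epsilon_k\quad(p\in C,\ k\ge1).$$

*Proof.* Take $p_0=0$ and $F=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. There is a unit vector $e_k\perp F$ with $|\langle e_k,\cdot\rangle|\le\epsilon_k^2$ on $D$. Otherwise, by separation, $P_{F^\perp}D$ would contain a ball of $F^\perp$, and then $Y+F=H$.

Put $b=P_C(\mp e_k)\in C_1$ and $f_k^\pm=\pm e_k+b$. Then $\langle f_k^\pm,p-b\rangle\ge0$ for $p\in C$. Taking $p=0$ gives $\|b\|^2\le\epsilon_k^2$. Also, $\langle f_k^\pm,p\rangle\ge\langle f_k^\pm,b\rangle\ge-\epsilon_k^2$. □

Let $\theta_n\in(0,1)$ and $\sum\theta_n=\infty$. Write $\theta(I)=\sum_{n\in I}\theta_n$, and likewise for other sequences. A *window sequence* is a sequence of finite intervals $I_j\subset\mathbb N$ with $\min I_j\to\infty$ and $\sup_j\theta(I_j)<\infty$. Such windows are familiar from stochastic approximation [20]. We need a window form of Xu's lemma [21].

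**Lemma 7.** *Let $a_n\ge0$ be bounded, with $a_{n+1}\le(1-\theta_n)a_n+\theta_nt_n$. If $\limsup_j\sum_{n\in I_j}\theta_nt_n\le0$ for every window sequence, then $a_n\to0$.*

*Proof.* Suppose that $a_{N_j}\to a:=\limsup a_n>0$. Let $n_j$ be the largest $n<N_j$ such that $a_n\le a/2$ or $\theta([n,N_j-1])\ge1$. It exists for large $j$, and $n_j\to\infty$. The interval $I_j=[n_j,N_j-1]$ satisfies $\theta(I_j)\le2$, and
$$a_{N_j}\le\Big(a_{n_j}-\sum_{n\in I_j}\theta_na_n\Big)+\sum_{n\in I_j}\theta_nt_n.$$
Either $a_{n_j}\le a/2$, or $\theta(I_j)\ge1$ and $a_n>a/2$ on $I_j$. In both cases the bracket is at most $a/2+o(1)$, a contradiction. □

## 3. Main Results

Throughout, $E_1$ is uniformly convex and uniformly smooth, and $E_2$ is uniformly convex and smooth. We write $J$ and $\phi$ in both spaces. Problem (1) is called *admissible* if $S$ and $T$ are quasi-$\phi$-nonexpansive, $I-S$ and $I-T$ are demiclosed at zero, and $\Omega\ne\emptyset$. We consider only admissible problems.

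**Algorithm 1.** Take $u,x_1\in E_1$, $\alpha_n\in(0,1)$, $\tau_n\in(0,1]$, and $\beta_n\in[0,1)$. Define

$$\begin{cases}
Q_n=\{w\in E_2:\phi(w,TAx_n)\le\phi(w,Ax_n)\},\qquad r_n=Ax_n-P_{Q_n}Ax_n,\\
z_n=J^{-1}(Jx_n-\gamma_nA^*Jr_n),\\
y_n=J^{-1}(\beta_nJz_n+(1-\beta_n)JSz_n),\\
x_{n+1}=J^{-1}\big(\alpha_n\tau_nJu+\alpha_n(1-\tau_n)Jx_n+(1-\alpha_n)Jy_n\big).
\end{cases}\tag{5}$$

Put $\gamma_n=0$ if $r_n=0$. Otherwise use one of the following rules, fixed in advance.

- **(S1)** $\gamma_n$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $\phi(x_n,z_n)\le\gamma_n\|r_n\|^2$.
- **(S2)** $\gamma_n=\|r_n\|^2/(2k^2\|A^*Jr_n\|^2)$, provided that $\|\xi+\zeta\|^2\le\|\xi\|^2+2\langle J^{-1}\xi,\zeta\rangle+2k^2\|\zeta\|^2$ holds on $E_1^*$.

With $u=0$ and (S2), this is [7, Algorithm 1]. The weights of the anchor, the relaxation, and $S$ are

$$\theta_n=\alpha_n\tau_n,\qquad \lambda_n=\alpha_n(1-\tau_n)+(1-\alpha_n)\beta_n,\qquad c_n=(1-\alpha_n)(1-\beta_n). \tag{6}$$

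Their sum is one. Our standing assumption is

$$\theta_n\to0,\qquad\sum\theta_n=\infty,\qquad c:=\inf c_n>0. \tag{7}$$

Put $N_M=\{n:\lambda_n+\lambda_{n+1}\le M\theta_n\}$ and consider three relaxation conditions.

- **(R1)** $\theta(N_M\cap I_j)\to0$ for every $M>0$ and every window sequence.
- **(R2)** $\theta(I_j)\to0$ for every window sequence with $\sup_j\lambda(I_j)<\infty$.
- **(R3)** $\sum_{n\in I_j}(-1)^n\theta_n\to0$ for every window sequence with $\sup_j\lambda(I_j)<\infty$.

Since $\theta(I)\le\theta(N_M\cap I)+(2\lambda(I)+1)/M$ for every interval $I$, we have (R1) ⇒ (R2) ⇒ (R3).

We use the notation
$$x^*=\Pi_\Omega u,\qquad G_n=\gamma_n\|r_n\|^2,\qquad \Delta_n=Jx_{n+1}-Jx_n,\qquad \rho_n=G_n+\|\Delta_n\|.$$
The sets $\Omega_1$, $D$, and $Y$ are those of Section 2 for $C=\Omega$ and $p_0=x^*$. For a suitable convex combination $\eta_n$ of $Jx_n$ and $Jz_n$,

$$Jx_{n+1}=\theta_nJu+\lambda_n\eta_n+c_nJSz_n. \tag{8}$$

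**Lemma 8.** *The sequence $\{x_n\}$ is well defined and bounded. For some $g$ as in Lemma 3 and all $p\in\Omega$,*
$$\phi(p,x_{n+1})\le\theta_n\phi(p,u)+(1-\theta_n)\phi(p,x_n)-c\big(G_n+\lambda_ng(\|JSz_n-\eta_n\|)\big). \tag{9}$$

*Proof.* The set $Q_n$ is closed and convex and contains $Ap$. By Lemma 2,
$$\langle x_n-p,A^*Jr_n\rangle\ge\|r_n\|^2. \tag{10}$$
Hence (S2) is well defined, and it gives $\phi(x_n,z_n)\le2k^2\gamma_n^2\|A^*Jr_n\|^2=G_n$. For $z(\gamma)=J^{-1}(Jx_n-\gamma A^*Jr_n)$ we have
$$\phi(x_n,z(\gamma))\le2\gamma\|A\|\,\|r_n\|\,\|x_n-z(\gamma)\|, \tag{11}$$
so (S1) is well defined too. Thus $\phi(x_n,z_n)\le G_n$ under either rule. By (4) and (10),
$$\phi(p,Sz_n)\le\phi(p,z_n)\le\phi(p,x_n)-G_n,\qquad V(p,\eta_n)\le\phi(p,x_n). \tag{12}$$
Convexity and (8) give $\phi(p,x_{n+1})\le\max\{\phi(p,u),\phi(p,x_n)\}$. Therefore $x_n,z_n,Sz_n,\eta_n$ are bounded. Apply Lemma 3 in $E_1^*$ to $(\lambda_n\eta_n+c_nJSz_n)/(1-\theta_n)$. Together with (8) and (12), this gives (9). □

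**Lemma 9.** *If $n_j\to\infty$ and $\rho_{n_j}\to0$, then $x_{n_j+1}-x_{n_j}\to0$ and every weak cluster point of $\{x_{n_j}\}$ lies in $\Omega$.*

*Proof.* Along any subsequence on which $G_n\to0$, Lemma 1 and (8) give
$$z_n-x_n\to0,\qquad\eta_n-Jx_n\to0,\qquad\Delta_n-c_n(JSz_n-\eta_n)\to0. \tag{13}$$
Along $\{n_j\}$ we also have $\Delta_n\to0$. Hence $x_{n+1}-x_n\to0$ and $z_n-Sz_n\to0$ there.

For each $\varepsilon>0$, the steps $\gamma_n$ with $\|r_n\|\ge\varepsilon$ are bounded away from zero. Under (S2), this holds because $\gamma_n\ge1/(2k^2\|A\|^2)$. Under (S1), it follows from (11), the boundedness of $\{r_n\}$, and the uniform continuity of $J^{-1}$ on bounded sets. So $r_{n_j}\to0$. Since $Ax_n-r_n\in Q_n$,
$$\phi(Ax_n-r_n,TAx_n)\le\phi(Ax_n-r_n,Ax_n)\to0$$
along $\{n_j\}$. Lemma 1 gives $Ax_{n_j}-TAx_{n_j}\to0$. The conclusion follows from demiclosedness and the weak continuity of $A$. □

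If $Y$ has finite codimension, put $q(\xi)=\|\xi|_Y\|$ for $\xi\in E_1^*$. If $E_1$ is a Hilbert space and $Y$ is a proper dense subspace, put $q(\xi)=|\langle u-x^*,\xi\rangle|$.

**Lemma 10.** *For all $L,\delta>0$ there is $K$ such that every finite interval $I$ with $\theta(I)\le L$ has the following properties.*

*(i) $G(I)\le K$ and $\lambda(\{n\in I:\rho_n\ge\delta\})\le K$.*

*(ii) When $q$ is defined, $I$ contains at most $K$ pairwise disjoint intervals $[\nu,n]$ with $q(Jx_{n+1}-Jx_\nu)\ge\delta$.*

*Proof.* Let $M_0$ bound $\phi(p,u)$ and $\phi(p,x_n)$ for all $p\in\Omega_1$ and all $n$. Put $\ell_n(p)=\phi(p,x_n)-\phi(p,x_{n+1})+M_0\theta_n$. For $p\in\Omega_1$, (9) gives
$$\ell_n(p)\ge c\big(G_n+\lambda_ng(\|JSz_n-\eta_n\|)\big),\qquad\sum_{n\in I}\ell_n(p)\le M_0(1+L). \tag{14}$$
This bounds $G(I)$. By (13), there is $\kappa>0$ such that $G_n+g(\|JSz_n-\eta_n\|)\ge\kappa$ for all large $n$ with $\rho_n\ge\delta$. For these $n$ we have $\ell_n(p)\ge c\kappa\lambda_n$. This proves (i).

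Since $\ell_n(p)-\ell_n(p')=2\langle p-p',\Delta_n\rangle$ and $\ell_n\ge0$ on $\Omega_1$,
$$\sum_{n\in I}|\langle y,\Delta_n\rangle|\le M_0(1+L)\qquad(y\in D). \tag{15}$$
Let $\zeta_1,\dots,\zeta_m$ be the increments $Jx_{n+1}-Jx_\nu$ over intervals as in (ii).

Suppose that $Y$ has finite codimension. By Lemma 5 and (15), all signed partial sums of the $\zeta_i|_Y$ are bounded in $Y^*$ by a constant independent of the intervals. The space $Y$ is uniformly smooth, so $Y^*$ is uniformly convex. Lemma 4 now bounds $m$.

In the other case, choose $y\in Y$ with $2\|y-(u-x^*)\|\sup_n\|x_n\|\le\delta/2$. Then $|\langle y,\zeta_i\rangle|\ge\delta/2$ for each $i$. Since $y$ is a multiple of an element of $D$, (15) bounds $m$. □

**Theorem 1.** *Let problem (1) be admissible and let (7) hold. The sequence generated by Algorithm 1 converges strongly to $\Pi_\Omega u$ in each of the following cases:*

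*(a) (R1) holds;*

*(b) $\operatorname{aff}\Omega=E_1$;*

*(c) $\operatorname{aff}\Omega$ has finite codimension and (R2) holds;*

*(d) $E_1$ is a Hilbert space, $\operatorname{aff}\Omega$ is dense, and (R2) holds;*

*(e) $E_1$ is a Hilbert space, $\Omega$ is a hyperplane, and (R3) holds.*

*Proof.* Put $t_n=2\langle x_{n+1}-x^*,Ju-Jx^*\rangle$. Apply Lemma 2 with $\xi=Jx_{n+1}$ and $\zeta=\theta_n(Jx^*-Ju)$. By (8) and (12),
$$\phi(x^*,x_{n+1})\le(1-\theta_n)\phi(x^*,x_n)+\theta_nt_n.$$
Fix a window sequence with $\theta(I_j)\le L$. By Lemmas 1 and 7, it suffices to prove
$$\limsup_j\sum_{n\in I_j}\theta_nt_n\le0. \tag{16}$$

Let $\varepsilon>0$ and $B=\{n:t_n>\varepsilon\}$. In cases (a)–(d) we show that $\theta(B\cap I_j)\to0$. This gives (16), because $\{t_n\}$ is bounded and $\varepsilon$ is arbitrary. Since $\langle p-x^*,Ju-Jx^*\rangle\le0$ on $\Omega$, Lemma 9 provides $\delta>0$ such that
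$$\rho_n\ge\delta\quad\text{and}\quad\rho_{n+1}\ge\delta\qquad\text{for all large }n\in B. \tag{17}$$

*Case (a).* By (17) and Lemma 10(i), the sums $\sum_{n\in B\cap I_j}(\lambda_n+\lambda_{n+1})$ are bounded by some $K'$. Hence
$$\theta(B\cap I_j)\le\theta(N_M\cap I_j)+K'/M.$$
Let $j\to\infty$ and then $M\to\infty$.

*Case (b).* Here $q$ is the norm. By Lemma 10, the number of $n\in I_j$ with $G_n\ge\delta/2$ or $\|\Delta_n\|\ge\delta/2$ is bounded. By (17), so is the cardinality of $B\cap I_j$. Since $\theta_n\to0$, the claim follows.

*Cases (c) and (d).* We may assume $Y\ne E_1$. After decreasing $\delta$ to a suitable number in $(0,1)$, we claim that for all large $\nu$ and all $n\ge\nu$,
$$n\in B,\quad\rho_\nu<\delta,\quad\theta([\nu,n])<\delta\quad\Longrightarrow\quad q(Jx_{n+1}-Jx_\nu)\ge\delta. \tag{18}$$
Otherwise there is a sequence of pairs $\nu\le n$, with $\nu\to\infty$ and $n\in B$, along which all three quantities tend to zero. By Lemma 9 we may assume that $x_\nu\rightharpoonup p\in\Omega$.

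In case (d), the definition of $q$ gives $t_n\to2\langle p-x^*,u-x^*\rangle\le0$, a contradiction. In case (c), $Y$ is closed and $E_1/Y$ is finite-dimensional, so $\operatorname{dist}(x_\nu-p,Y)\to0$. Therefore $\langle p-x_\nu,Jx_\nu-Jx_{n+1}\rangle\to0$. By (4) and (9),
$$\phi(x_\nu,x_{n+1})=\phi(p,x_{n+1})-\phi(p,x_\nu)+o(1)\le\theta([\nu,n])\phi(p,u)+o(1)\to0.$$
Thus $x_{n+1}\rightharpoonup p$, again contradicting $t_n>\varepsilon$. This proves (18).

Fix $0<\sigma<\delta/2$. For large $n$, let $n^-\le n$ be the largest index with $\theta([n^-,n])\ge\sigma$. Then $n^-\to\infty$, and eventually $\theta([n^-,n])<2\sigma$. For all large $n$, this interval contains some $\nu$ with $\rho_\nu<\delta$. Otherwise Lemma 10(i) would give a window sequence violating (R2).

Cover $B\cap I_j$ from the right: take its largest element $n$, remove $[n^-,n]$, and repeat. For large $j$, the resulting intervals are disjoint and lie in an interval of $\theta$-weight at most $L+1$. By (18), each contains an interval counted in Lemma 10(ii). Their number is therefore at most some $K$ independent of $\sigma$. Hence $\limsup_j\theta(B\cap I_j)\le2K\sigma$. Let $\sigma\to0$.

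*Case (e).* Let $e$ be a unit normal to $\Omega$. Write $u-x^*=\kappa e$ and $s_n=\langle x_n-x^*,e\rangle$, so that $t_n=2\kappa s_{n+1}$.

By (8) and (12), $x_{n+1}=\theta_nu+(1-\theta_n)v_n$, where $\|v_n-p\|\le\|x_n-p\|$ for all $p\in\Omega$. The affine function $p\mapsto\|x_n-p\|^2-\|v_n-p\|^2$ is nonnegative on the hyperplane, hence constant there. So $v_n-x_n\in\mathbb Re$, and
$$|s_{n+1}|\le|s_n|+|\kappa|\theta_n,\qquad\|\Delta_n\|\le|s_{n+1}-s_n|+O(\theta_n).$$
Put $d_n=\big||s_{n+1}|-|s_n|\big|$. By the first inequality, the sums $d(I_j)$ are bounded.

Let $\psi_n=\operatorname{sgn}(s_n)\max\{|s_n|-\varepsilon,0\}$. By Lemma 9, there is $\delta>0$ such that $\rho_n\ge\delta$ for all large $n$ with $\psi_{n+1}\ne0$. If $\psi_n\psi_{n+1}\le0$, then $|\psi_n+\psi_{n+1}|\le d_n$. If $\psi_n\psi_{n+1}>0$ and $n$ is large, then $\delta\le G_n+d_n+O(\theta_n)$, which can happen only boundedly often in $I_j$. Consequently, the total variation of $\chi_n=(-1)^n\psi_{n+1}$ on $I_j$ is bounded by some $K'$.

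Let $\omega_j$ be the maximum of $|\sum_{n\in I'}(-1)^n\theta_n|$ over intervals $I'\subset I_j$ on which $\chi_n$ never vanishes, with $\omega_j=0$ if there are none. The weights $\lambda(I')$ are bounded by Lemma 10(i), so $\omega_j\to0$ by (R3). Summation by parts on the maximal such intervals gives
$$\Big|\sum_{n\in I_j}\theta_n\psi_{n+1}\Big|\le\omega_j\big(K'+\sup_n|\chi_n|\big)\to0.$$
The left side of (16) is thus at most $2|\kappa|L\varepsilon$. Let $\varepsilon\to0$. □

**Corollary 1.** *Let problem (1) be admissible and let $u=0$. Suppose that $\sup\alpha_n<1$, $\sup\beta_n<1$, $\sum\alpha_n\tau_n=\infty$, and $\alpha_n\tau_n=o(\beta_n+\beta_{n+1})$. Then $\{x_n\}$ converges strongly to the minimum-norm point of $\Omega$.*

*Proof.* Condition (7) holds. Since $\lambda_n\ge c\beta_n$, every $N_M$ is finite. □

*Remark 1.* Conditions (3) imply those of Corollary 1, and closedness of $S$ and $T$ is not needed. In [7], $E_2$ is stated to be uniformly smooth, strictly convex, and reflexive. However, the passage from (47) to (48) there applies Lemma 1 in $E_2$, and that lemma assumes uniform convexity. We have made this hypothesis explicit. With it, Corollary 1 contains [7, Theorem 1].

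We turn to necessity. In all the constructions $T=I$, so that $z_n=x_n$, $\Omega=\operatorname{Fix}(S)$, and
$$Jx_{n+1}=\theta_nJu+\lambda_nJx_n+c_nJSx_n. \tag{19}$$
The device of prescribing an orbit before defining the mapping is familiar from [22].

If (R1) fails for some $M$ and $\{I_j\}$, let $\Lambda$ consist of the even or the odd elements of $N_M$, chosen so that $\limsup_j\theta(\Lambda\cap I_j)>0$. Put $\Lambda'=\Lambda\cup(\Lambda+1)$. Then $\lambda(\Lambda'\cap I_j)\le M(\theta(I_j)+1)$. When we use the failure of (R2), we take a window sequence violating it and put $\Lambda=\Lambda'=\mathbb N$.

In either situation, **no** $a>0$ and real sequences $\Phi_n\to0$, $\varepsilon_n\to0$ can satisfy
$$\Phi_{n+1}-\Phi_n\ge a\theta_n\mathbf 1_\Lambda(n)-\varepsilon_n\big(\theta_n+\lambda_n\mathbf 1_{\Lambda'}(n)\big)-2^{1-n} \tag{20}$$
for all large $n$. Indeed, summing over $I_j$ would give $\theta(\Lambda\cap I_j)\to0$.

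**Theorem 2.** *Let $E_1$ be infinite-dimensional and let (7) hold. Fix $u\ne0$, or any $u$ if $E_1$ is a Hilbert space. Then Algorithm 1 converges strongly to $\Pi_\Omega u$ for every admissible problem and every $x_1$ if and only if (R1) holds. This remains true if only continuous $S$ and $T$ are allowed.*

*Proof.* Sufficiency is Theorem 1(a). Suppose that (R1) fails. In Hilbert space, (19) commutes with translations, so we may assume $u\ne0$.

*The orbit.* Fix a separable infinite-dimensional closed subspace $E_0\subset E_1$ and functionals $\xi_1,\xi_2,\ldots\in E_1^*$ separating its points. Start from any $x_1\ne0$. If $n=1$ or $n\in\Lambda'$, choose a unit vector $v_n\in E_0$ annihilated by $Ju,Jx_n,\xi_1,\dots,\xi_n$. Otherwise put $v_n=v_{n-1}$. Since $\Lambda'$ is infinite and $E_0$ is reflexive, $v_n\rightharpoonup0$.

Let $d_n=v_n$ for $n\notin\Lambda$. For $n\in\Lambda$, let $d_n$ be the normalization of $v_n+u/(4\|u\|)$. Then
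$$\langle d_n,Ju\rangle\ge\tfrac15\|u\|\mathbf 1_\Lambda(n),\qquad\langle v_n,Jd_n\rangle\ge\tfrac12.$$
Choose $\sigma_n$ with $\max\{0,\|x_n\|-2^{-n}\}<\sigma_n<\|x_n\|$ so that
$$x_{n+1}=J^{-1}(\theta_nJu+\lambda_nJx_n+c_n\sigma_nJd_n)$$
differs from $0,x_1,\dots,x_n$. Only finitely many values of $\sigma_n$ are excluded.

By induction, $\langle v_n,Jx_n\rangle\ge0$ and $\langle v_n,Jx_{n+1}\rangle\ge c\sigma_n/2$. If $x_{n_j+1}\to x$, then $v_{n_j}\rightharpoonup0$ forces $\sigma_{n_j}\to0$. Hence $x_{n_j}\to0$ and $x=0$. So the orbit has no nonzero strong cluster point.

*The mapping.* Choose disjoint closed balls $B_n$ centered at $x_n$, with radii less than $\|x_n\|-\sigma_n<2^{-n}$. They form a locally finite family in $E_1\setminus\{0\}$. Take continuous $\chi_n:E_1\to[0,1]$ vanishing off $B_n$, with $\chi_n(x_n)=1$, and put
$$Sx=\sum_n\chi_n(x)\sigma_nd_n.$$
Then $S0=0$ and $\|Sx\|<\|x\|$ for $x\ne0$. Thus $S$ is continuous and quasi-$\phi$-nonexpansive, $\operatorname{Fix}(S)=\{0\}$, and (19) holds.

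To prove demiclosedness, suppose that $w_j\rightharpoonup w\ne0$ and $w_j-Sw_j\to0$. Then $Sw_j\rightharpoonup w$, so eventually $w_j\in B_{n_j}$ for some $n_j$. After passing to a subsequence, one of three cases occurs.

- If $n_j$ is constant, the points $Sw_j$ lie in a compact segment. Then $w_j\to w$ and $Sw=w$.
- If $n_j\to\infty$ outside $\Lambda$, then $Sw_j\rightharpoonup0$.
- If $n_j\to\infty$ in $\Lambda$, then $\|Sw_j\|/2\le\langle v_{n_j},JSw_j-Jx_{n_j}\rangle\to0$.

Each case contradicts $w\ne0$.

*Failure of convergence.* Put $\Phi_n=\langle d_{n-1},Jx_n\rangle$, so that $|\Phi_n|\le\|x_n\|$. We have $d_n=d_{n-1}$ for $n\notin\Lambda'$, and
$$\Phi_{n+1}=\theta_n\langle d_n,Ju\rangle+\lambda_n\langle d_n,Jx_n\rangle+c_n\sigma_n.$$
Since $\sigma_n\ge\Phi_n-2^{-n}$, inequality (20) holds with $a=\|u\|/5$ and $\varepsilon_n=2\|x_n\|$. Hence $x_n\not\to0$. □

**Theorem 3.** *Let $E_1=H$ be a Hilbert space, let $C\subset H$ be nonempty, closed, and convex, and let (7) hold. Algorithm 1 converges strongly to $P_Cu$ for every admissible problem with $\Omega=C$ and all $u,x_1\in H$ if and only if the condition in the following table holds.*

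| Solution set | Condition |
|---|---|
| $\operatorname{aff}C=H$ | none |
| $C$ is a hyperplane | (R3) |
| $\operatorname{aff}C\ne H$ is dense or of finite codimension, and $C$ is not a hyperplane | (R2) |
| $\operatorname{aff}C$ is neither dense nor of finite codimension | (R1) |

*Proof.* Sufficiency is Theorem 1. For necessity we translate $C$ so that $0\in C$, and choose a unit anchor $u$ with $P_Cu=0$, that is, $\langle u,p\rangle\le0$ on $C$.

*Case 1: $C$ is a hyperplane.* Take $C=u^\perp$ and let $S$ be the reflection in $C$; compare [9]. For $s_n=\langle x_n,u\rangle$, (19) gives
$$s_{n+1}+s_n=\theta_n+(\theta_n+2\lambda_n)s_n.$$
If $s_n\to0$, multiplying by $(-1)^n$ and summing over $I_j$ yields (R3).

In the remaining cases we use the following rule for $w,h\ge0$:
$$w'=\min\{w,(w+h)/2\},\qquad h'=\max\{h,(w+h)/2\}. \tag{21}$$
It satisfies $w'\le w$, $w'+h'=w+h$, and $w'^2+h'^2\le w^2+h^2$.

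*Case 2: the codimension is finite and positive, $C$ is not a hyperplane, and (R2) fails.* We can arrange that some unit vector $e$ is orthogonal to both $C$ and $u$. In codimension at least two, take orthonormal $u,e\perp C$. In codimension one, take $y\in\operatorname{aff}C\setminus C$, translate so that $P_Cy=0$, put $u=y/\|y\|$, and let $e$ be normal to $\operatorname{aff}C$.

On the half-plane $W=\{wu\pm he:w,h\ge0\}$ define $S(wu\pm he)=w'u\mp h'e$, using the upper signs if $h=0$. Put $S=P_C$ off $W$. For $x\in W$ and $p\in C$,
$$\|Sx\|\le\|x\|,\qquad\langle Sx-x,p\rangle\ge0,\qquad\|x-Sx\|\ge\|x\|/2.$$
Since $W\cap C=\{0\}$, it follows that $\operatorname{Fix}(S)=C$, $S$ is quasi-nonexpansive, and $I-S$ is demiclosed at zero.

The orbit of $x_1=u$ stays in $W$. Write $x_n=w_nu\pm h_ne$ and $\Phi_n=w_n+h_n$. Then $\Phi_{n+1}\ge\theta_n+(c_n-\lambda_n)\Phi_n$, which gives (20) with $a=1$ and $\varepsilon_n=2\Phi_n$. Hence $x_n\not\to0$.

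*Case 3: the codimension is infinite.* We treat two situations together.

- (A) The affine hull is dense and (R2) fails. Take $y\notin C$, translate so that $P_Cy=0$, and put $u=y/\|y\|$.
- (B) The affine hull is not dense and (R1) fails. Take a unit vector $u\perp C$.

*A model orbit.* Work first in $\ell^2$ with orthonormal basis $e_0,e_1,\dots$. Let $X_1=(e_0+e_1)/2$ and $k_1=2$. Given $X_n$ and $k_n$, put $w_n=\langle X_n,e_0\rangle$ and $h_n=\langle X_n,e_{k_n}\rangle$.

In (A), define $(w_n',h_n')$ by (21) and put $k_{n+1}=k_n+1$. In (B), put
$$(w_n',h_n',k_{n+1})=\begin{cases}(h_n,w_n,k_n+1),&n\in\Lambda',\\(0,h_n,k_n),&n\notin\Lambda'.\end{cases}$$
In both situations $k_n\to\infty$. Set
$$U_n=(w_n'-w_n)e_0-h_ne_{k_n}+h_n'e_{k_{n+1}},\qquad\mu_n=(1-2^{-n})U_n,$$
$$X_{n+1}=\theta_ne_0+(1-\theta_n)X_n+c_n\mu_n.$$
Thus $X_{n+1}$ is a convex combination of $e_0$, $X_n$, and $X_n+U_n$ with positive weights. By induction, the coordinates of $X_n$ are nonnegative and vanish beyond $k_n$, and
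$$w_n>0,\qquad\|X_n+U_n\|\le\|X_n\|\le1,\qquad\|U_n\|\ge w_n/2.$$
By strict convexity, $\delta_n:=\|X_n\|^2-\|X_n+\mu_n\|^2>0$.

Each coordinate other than the zeroth is eventually just multiplied by $1-\theta_n$ at step $n$. Hence $X_n-w_ne_0\rightharpoonup0$. Also, $\langle X_n,e_1\rangle=\pi_n/2$, where $\pi_n=\prod_{i<n}(1-\theta_i)$ decreases strictly to zero.

Put $c_n'=(1-2^{-n})c_n$. In (A), $\Phi_n=w_n+h_n$ satisfies $\Phi_{n+1}\ge\theta_n+c_n'\Phi_n$. In (B), let $\Phi_n=w_n$ for $n\in\Lambda+1$ and $\Phi_n=h_n$ otherwise. Since $\Lambda$ contains no consecutive integers,
$$\Phi_{n+1}\ge\begin{cases}\theta_n+c_n'\Phi_n,&n\in\Lambda,\\c_n'\Phi_n,&n\in\Lambda+1,\\(1-\theta_n)\Phi_n,&n\notin\Lambda'.\end{cases}$$
In both situations (20) holds with $a=1$ and $\varepsilon_n=\Phi_n$. Therefore $X_n\not\to0$.

*Transfer to $H$.* Each integer occurs only finitely often in $\{k_n\}$. We can therefore choose $\epsilon_k\in(0,1)$ so small that
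$$R_n:=\sum_{i\ge n}\frac{\epsilon_{k_i}+\epsilon_{k_{i+1}}}{\pi_{i+1}}<\min\Big\{\frac{\delta_n}{12},\frac{\pi_n-\pi_{n+1}}4\Big\}\qquad(n\ge1).$$
Apply Lemma 6 with $e_0=u$, and identify the model basis with the resulting orthonormal sequence. Put
$$m_n=(1-2^{-n})\big[(w_n'-w_n)u+h_nf_{k_n}^-+h_n'f_{k_{n+1}}^+\big].$$
In both situations $(w_n'-w_n)\langle u,p\rangle\ge0$ on $C$. Hence $\|m_n-\mu_n\|\le R_n$ and $\langle m_n,p\rangle\ge-R_n$ for $p\in C$. Define
$$x_n=X_n-\sum_{i\ge n}\frac{\pi_n}{\pi_{i+1}}c_i(m_i-\mu_i).$$
Then $\|x_n-X_n\|\le R_n\to0$ and $x_{n+1}=\theta_nu+(1-\theta_n)x_n+c_nm_n$. The numbers $\langle x_n,e_1\rangle$ decrease strictly, so the points $x_n$ are distinct. For every $p\in C$,
$$\|x_n+m_n-p\|^2-\|x_n-p\|^2=\|x_n+m_n\|^2-\|x_n\|^2-2\langle m_n,p\rangle\le-\delta_n+12R_n<0.$$
In particular, $x_n\notin C$ and $m_n\ne0$.

Put $Sx_n=x_n+m_n$ and $S=P_C$ elsewhere. Then $S$ is quasi-nonexpansive, $\operatorname{Fix}(S)=C$, and (19) holds. Suppose that $v_j\rightharpoonup v$ and $v_j-Sv_j\to0$. If infinitely many $v_j$ lie off the orbit, then $v\in C$ because $C$ is weakly closed. Otherwise, eventually $v_j=x_{n_j}$ with $m_{n_j}\to0$. Then $n_j\to\infty$ and $w_{n_j}\to0$, so $v=0\in C$.

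The problem is therefore admissible, and $x_n\not\to0=P_Cu$. □

*Remark 2.* The first two conditions in (7) are also necessary for convergence on all problems. Take $S=T=I$ and $x_1\ne u$ for the second, and $S=0$, $T=I$, $u\ne0$ for the first. We do not claim that $\inf c_n>0$ is necessary. The mappings in Cases 2 and 3 of Theorem 3 need not be continuous.

## 4. Application

Let $E_1=L^p(0,1)$ with $1<p<\infty$, and let $Q\subset E_2$ be closed and convex. Consider the nonnegative split feasibility problem with solution set $\Omega=\{x\ge0:Ax\in Q\}$.

Take $Sx=|x|$ and $T=\Pi_Q$. Since $J|x|=|Jx|$, we have $\phi(y,|x|)\le\phi(y,x)$ for all $y\ge0$. Thus $S$ is quasi-$\phi$-nonexpansive, and so is $T$ by Lemma 2. Both mappings take values in their weakly closed fixed point sets, which gives demiclosedness. Since $\phi(0,Sx)=\phi(0,x)$ for all $x$, the mapping $S$ is not strongly relatively nonexpansive in the sense of [13].

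**Theorem 4.** *Let $\Omega\ne\emptyset$ and let (7) hold. Algorithm 1 with these mappings converges strongly to $\Pi_\Omega u$ in each of the following cases:*

*(i) (R1) holds;*

*(ii) $Ax_0\in\operatorname{int}Q$ for some $x_0\ge0$;*

*(iii) $E_2=\mathbb R^m$, $Q=\{b\}$ with $b\in\operatorname{int}A(L^p_+)$, and (R2) holds.*

*Proof.* Case (i) is Theorem 1(a). Write $y=y^+-y^-$ for $y\in L^p$. In (ii), both points $x_0+ty^\pm$ lie in $\Omega$ for small $t>0$. So $\operatorname{aff}\Omega=L^p$, and Theorem 1(b) applies.

In (iii), let $Ay=0$. For small $t>0$ there is $v\ge0$ with $Av=b-tAy^+=b-tAy^-$. Then $v+ty^\pm\in\Omega$. Hence $\operatorname{span}(\Omega-\Omega)=\ker A$, and Theorem 1(c) applies. □

## 5. Examples

The following parameter choices separate the three conditions. Take $\alpha_n=1/(n+1)$ and $\tau_n=1/2$. Then $\theta_n=1/(2n+2)$ and $\lambda_n=\theta_n+(1-\alpha_n)\beta_n$. Each choice satisfies (7) and violates (3).

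*Example 1.* Let $\beta_n=0$ for odd $n$. For even $n$, take $\beta_n=1/2$, or even just $\beta_n=(\log n)/n$. Every $N_M$ is finite, so the algorithm converges for all admissible problems. Note that $\theta_n/\lambda_n=1$ at every odd step.

*Example 2.* Let $\beta_n=1/2$ when $3$ divides $n$, and $\beta_n=0$ otherwise. Then $N_2$ contains all $n\equiv1\pmod3$, so (R1) fails on the windows $[j,2j]$. By Theorem 2, convergence can fail in infinite dimension. Intervals of bounded $\lambda$-weight have bounded cardinality, so (R2) holds. In particular, the algorithm converges for all admissible problems with finite-dimensional $E_1$.

*Example 3.* Let $\beta_n=0$ for all $n$. Then $\lambda_n=\theta_n$, so (R2) fails, while (R3) holds because $\{\theta_n\}$ decreases to zero. By Theorem 3, a solution set in a Hilbert space guarantees convergence exactly when it is a hyperplane or its affine hull is the whole space.

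## 6. Conclusion

Under (7), and for the spaces of Section 3, the relaxation hypothesis of the nonconvex combination algorithm can be weakened to (R1). This condition is exact in infinite dimension for nonzero anchors, and for all anchors in infinite-dimensional Hilbert space. In Hilbert space, the exact condition for an individual solution set falls into one of four cases. The corresponding classification in Banach spaces, and the regime $\inf c_n=0$, are not settled here.
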